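# When Does Pruning Stop? A Sharp Threshold for the Depth of Graph Scattering Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pruned graph scattering transform (pGST) expands a branch of the scattering tree only if that branch keeps more than a fraction $\tau$ of its parent's energy. The number of surviving layers has been proposed as a guide to the depth of graph convolutional networks. This paper asks whether that number is finite, and whether it can be predicted. For diffusion wavelets the answer changes exactly at $\tau=1/4$. Above this value, the depth is bounded by a constant independent of the graph and the signal. At $\tau=1/4$ it is always finite. For every $\tau<1/4$, there is a single connected, unweighted, regular graph on which no algorithm can decide, given an integer signal, whether pruning ever stops. On this graph the pruned tree is one path, along which the transform simulates a universal Turing machine in linear time. For small thresholds, undecidability extends to a wide class of band-pass wavelets on weighted graphs.

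## 1 Introduction

Graph scattering transforms (GSTs) extract features by alternating fixed wavelet filters with the pointwise modulus [3], [4], [5]. With $J$ filters, layer $\ell$ has $J^\ell$ nodes. Ioannidis, Chen and Giannakis [1] reduce this cost with a local rule: a node is discarded, along with its descendants, unless its energy exceeds $\tau$ times that of its parent.

In the experiments of [1], the surviving trees are shallow for a collaboration network, deep for point clouds, and thin out after about five layers for proteins. The authors connect the first observation to the small diameter of social networks. They also suggest reading the depth of a graph convolutional network from the pruned tree.

Their algorithm is run with a prescribed maximum number of layers. If the surviving depth is to describe the data, one should know what happens without this cap. *Does pruning stop by itself, and can the layer at which it stops be predicted from the graph and the signal?*

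### 1.1 Contributions

We answer this question at every threshold for the diffusion wavelets of [4], one of the filter banks used in [1].

For $\tau>1/4$, we bound the depth by a function of $\tau$ alone. For $\tau=1/4$, we give a finite bound, which is polynomial in the number of vertices on unweighted graphs (Theorem 1).

For every $\tau<1/4$ and every Turing machine, we construct a regular graph on which the depth is an affine function of the machine's running time (Theorem 2). Stopping is therefore undecidable on one fixed graph, and the finite depths on that graph have no computable bound. In particular, they cannot be bounded by its size, diameter or spectral gap. This range includes the value $\tau=0.01$ used with diffusion wavelets in [1].

The modulus is essential: with ReLU, the depth is always $0$, $1$ or $\infty$ (Proposition 1). The particular wavelets matter much less (Theorem 3).

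## 2 Related work

### 2.1 Scattering transforms and pruning

Scattering was introduced by Mallat [2] and extended to graphs in [3], [4], [5]. The analysis in [1] concerns optimality of the local rule, stability, and conditions under which a perturbation preserves the tree. Random selection of paths is studied in [6]. We know of no earlier study of whether pruning terminates.

### 2.2 Energy decay

The closest results on depth bound the total energy of a layer. On graphs with $N$ vertices, [3] and [7] prove decay by factors of the form $1-O(1/N)$ per layer. Bodmann and Emilsdottir [8] prove decay for the iteration of one high-pass filter and the modulus. For the Euclidean theory, see [9], [10].

Such estimates force pruning to stop only when $\tau$ exceeds the decay factor. Theorem 1 replaces these graph-dependent factors by the constant $1/4$, and Theorem 2 shows that no smaller constant works.

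### 2.3 Computation with recurrent networks

Piecewise affine maps and recurrent networks can simulate Turing machines [11], [12], which makes their stability undecidable [13]. We borrow from [11], [12] the encoding of a tape by points of a Cantor set. These simulations use freely chosen directed weights.

Symmetric networks with monotone activations are constrained by a Lyapunov function [14], and Proposition 1 is a version of that argument. Šíma, Orponen and Antti-Poika [15] showed that symmetric analog networks become universal when given an external oscillator. We take from them the idea of a heavy clock that drives a light computer.

A GST has no external oscillator, no bias and no negative edge weights, so the clock must be part of the graph. Ours uses the nilpotence modulo two of the difference map, familiar from Ducci sequences [16]. We also write general matrices as products of symmetric ones, in the spirit of [17]. The proofs below do not depend on these results.

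## 3 Background

### 3.1 Diffusion wavelets

Consider a finite undirected graph without loops or isolated vertices. Let $W\ge0$ be its weight matrix, $d_v$ its degrees, and $D=\operatorname{diag}(d_v)$. Put $S=I-D^{-1/2}WD^{-1/2}$ and $T=I-S/2$. The diffusion wavelets [4] are

$$h_1=I-T,\qquad h_j=T^{2^{j-2}}-T^{2^{j-1}}\quad(2\le j\le J).$$

The spectrum of $T$ lies in $[0,1]$, so

$$\|h_j\|\le 1/4\qquad(j\ge2).\tag{1}$$

### 3.2 Pruned scattering trees

For a signal $x\ne0$, the scattering vectors are $z_\emptyset=x$ and $z_{(p,j)}=|h_jz_p|$. The root is retained. Following [1, Theorem 1], the node $(p,j)$ is retained if $p$ is retained and

$$\|z_{(p,j)}\|^2>\tau\|z_p\|^2.\tag{2}$$

The *depth* $L_\tau(x)\in\{0,1,\dots,\infty\}$ is the supremum of the lengths of retained paths. Pruning *stops* if the depth is finite. A transform capped at $L$ layers has depth $\min\{L,L_\tau(x)\}$.

These definitions apply to any filter bank. If $\sum_j\|h_jz\|^2>J\tau\|z\|^2$ for all $z\neq0$, every retained node keeps a child and pruning never stops. We therefore study band-pass banks, which annihilate the zero frequency.

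## 4 When the depth is predictable

### 4.1 The role of the modulus

**Proposition 1.** *Let the filters be any symmetric matrices. If the modulus is replaced by the identity, then $L_\tau(x)\in\{0,\infty\}$. If it is replaced by ReLU, then $L_\tau(x)\in\{0,1,\infty\}$.*

In both cases, two layers suffice to decide whether pruning stops.

### 4.2 Thresholds of at least one quarter

From now on the nonlinearity is the modulus.

**Theorem 1.** *For diffusion wavelets, the following hold for every graph, signal and $J$.*

*(i) If $\tau>1/4$ and layer $L\ge2$ contains a retained node, then $(4\tau)^{L-1}<L$.*

*(ii) Let $\alpha$ be the minimum of $W_{vv'}^2/(d_vd_{v'})$ over all edges. Then*

$$L_{1/4}(x)\le 2+\frac1\alpha\ln\frac{\sum_v d_v}{\min_v d_v}.$$

For example, the depth is at most $1$ when $\tau\ge1/2$, and at most $16$ when $\tau=0.3$. On an unweighted graph, part (ii) gives $L_{1/4}(x)\le2+2d_{\max}^2\ln N$.

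The value $1/4$ arises as follows. Up to a change of coordinates, $2|h_1z|$ is the absolute difference between a signal and its neighborhood average. This operation cannot increase the maximum of a nonnegative signal. Sustaining an energy ratio just below $1/4$ thus requires nearly lossless dynamics. The next section shows that such dynamics can still compute.

## 5 Universality of pruned scattering

### 5.1 Networks and drives

It is convenient to build a weighted object first and convert it into a graph at the end. A *network* is a finite set with rational masses $m_v>0$ and rational conductances $c_{vv'}=c_{v'v}\ge0$. Its Laplacian and energy are

$$(\Delta z)(v)=\frac1{m_v}\sum_{v'}c_{vv'}\big(z(v)-z(v')\big),\qquad \|z\|_m^2=\sum_v m_vz(v)^2.$$

A *driven network* of period $n$ also has rational numbers $e_v\ge0$. A vertex with $e_v>0$ is called driven, and has a strictly positive rational *drive* $a_v=(a_v(t))_{t\in\mathbb Z_n}$. An *orbit* is a sequence satisfying

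$$z_{t+1}(v)=\big|(\Delta z_t)(v)+e_v\big(z_t(v)-a_v(t)\big)\big|.\tag{3}$$

Without drives, this is $z_{t+1}=|\Delta z_t|$. The *rate* of $v$ is $e_v+\sum_{v'\ne v}c_{vv'}/m_v$.

A family of orbits is *balanced* if the driven vertices can be partitioned into groups with two properties:

- The vertices of a group have the same $m_v$, $e_v$ and $a_v$.
- The average of $z_t$ over a group is an $n$-periodic rational sequence, the same for all orbits of the family.

**Lemma 1.** *Consider a driven network whose period $n\geq2$ is a power of two, whose rates are at most $1$, and each of whose components contains a driven vertex. Fix a balanced family of orbits, a rational $\delta>0$, and $\varphi\in\mathbb Q^{\mathbb Z_n}$. The drives can be replaced by new vertices carrying one fixed, positive, rational, $n$-periodic signal, so that:*

*(i) the enlarged network is connected, has no drives, and has rates at most $1+\delta$;*

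*(ii) this signal extends every orbit $z$ of the family to an orbit $u$, with*

$$\|u_t\|_m^2=\|z_t\|_m^2+\varphi_t+\mathrm{const};$$

*(iii) the signal is constant in time at one of the new vertices.*

Because edges are undirected, every driven vertex acts back on the clock that drives it. The proof cancels this feedback exactly.

### 5.2 Register programs

Fix $k\ge2$ and put $\nu=1/(32k)$. A *program* is a finite list of instructions acting on registers $q\in\mathbb Q^k$. There are two kinds:

- A *linear instruction* is $q\mapsto Mq$, with $M\in GL_k(\mathbb Q)$.
- The *gate* replaces $q_1$ by $q_2(|q_1|-1)$. It is *legal* if $q_2=\pm1$ and $\big||q_1|-1\big|\le\nu$.

A *run* repeats the program forever. We write $q(\theta)$ for the registers after $\theta$ passes.

**Lemma 2.** *Suppose that a program begins by halving $q_k$, and fix a uniformly bounded family of legal runs. There is a driven network satisfying the hypotheses of Lemma 1, with a balanced, uniformly bounded family of nonnegative orbits, one for each run. The signal $z_0$ is a fixed rational affine function of $q(0)$, and*

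$$\|z_{n\theta+3}\|_m^2-\|z_{n\theta+4}\|_m^2=\mathrm{const}+\tfrac34\,q_k(\theta)^2\qquad(\theta\ge0).\tag{4}$$

Our Turing machines have one two-way infinite tape and two symbols, one of which is the blank.

**Lemma 3.** *For every Turing machine there are a program that begins by halving $q_k$ and a polynomial-time map from inputs to vectors $q(0)$, such that the resulting runs are legal and uniformly bounded. Moreover, $q_k(\theta)=1$ if the machine has halted within $\theta$ steps, and $q_k(\theta)=0$ otherwise.*

### 5.3 Thresholds below one quarter

The three lemmas turn halting into an unusually large drop in energy. It remains to make rule (2) detect exactly that drop and discard every side branch.

**Theorem 2.** *Let $0<\tau<1/4$, and let $\mathcal M$ be a Turing machine. There are a connected simple regular graph, an integer $n$, and a polynomial-time map from inputs $w$ to nonnegative integer signals $x_w$ with the following property. For diffusion wavelets with any $J\ge1$, the pruned tree of $x_w$ is a single path, and*

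$$L_\tau(x_w)=\begin{cases}n\theta+3,&\text{if $\mathcal M$ halts on $w$ after exactly $\theta$ steps},\\ \infty,&\text{if $\mathcal M$ does not halt on $w$}.\end{cases}$$

*Every energy ratio tested by the algorithm differs from $\tau$ by at least a positive constant independent of $w$ and $J$.*

The last statement shows that the result does not depend on ties in (2). The same graph and signals work for an open interval of thresholds.

**Corollary 1.** *For every $0<\tau<1/4$, there is one connected simple regular graph on which:*

*(i) it is undecidable whether pruning stops for a given integer signal;*

*(ii) no total computable function of $x$ bounds $L_\tau(x)$ whenever the latter is finite;*

*(iii) deciding whether $L_\tau(x)\le L$, with $x$ and $L$ given in binary, is EXPTIME-hard.*

### 5.4 Other wavelets

Now let $S=D-W$ be the combinatorial Laplacian, and let $h_j=\widehat h_j(S)$ for fixed continuous real functions with $\widehat h_j(0)=0$.

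**Theorem 3.** *Suppose that, at some frequency $\lambda_*$, we have $\widehat h_1(\lambda_*)>0$ and $\widehat h_1(\lambda_*)>|\widehat h_j(\lambda_*)|$ for all $j\ge2$. Suppose also that one of the following holds:*

*(a) $\widehat h_1$ has a zero in $(0,\infty)$;*

*(b) $\widehat h_1(\lambda)\sim c\lambda^\beta$ as $\lambda\downarrow0$, with $c>0$ and $\beta>1$.*

*Then, for every sufficiently small $\tau>0$, there is a weighted graph on which it is undecidable whether pruning stops for a given integer signal.*

Case (b) covers the monic cubic wavelets [18], and case (a) covers compactly supported kernels such as Hann windows [19]. Here the scales are fixed in advance and the low-pass channel is not iterated.

## 6 Conclusions

For diffusion wavelets, pruning stops on all graphs and signals if and only if $\tau\ge1/4$. At every smaller threshold, the depth on one fixed graph can encode the running time of an arbitrary computation. A cap on the number of layers therefore cannot be replaced by an a priori test for termination.

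These are worst-case statements. Our graphs are very large and the simulation uses exact arithmetic, so the results do not contradict the observations of [1] on real datasets. We do not know how small a universal graph can be, or whether the bounds in Theorem 1 have the optimal order.

## 7 Proofs

### 7.1 Proof of Proposition 1

Let $z\ge0$, $z'=(h_jz)_+$ and $z''=(h_jz')_+$. Then

$$\|z'\|^2=\langle z',h_jz\rangle=\langle h_jz',z\rangle\le\langle z'',z\rangle\le\|z''\|\,\|z\|.$$

Thus repeating a filter cannot decrease the energy ratio. Every vector below the root is nonnegative, so a retained node in layer two has an infinite retained continuation. For the identity, the same calculation needs no sign assumption and also applies at the root. ∎

### 7.2 Proof of Theorem 1

By (1), only the paths $(1,\dots,1)$ can be retained. Let $z_\ell$ be the vector on this path in layer $\ell$. Put $u_\ell=2^\ell D^{-1/2}z_\ell$ and $P=D^{-1}W$. Then

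$$u_{\ell+1}=|u_\ell-Pu_\ell|,\qquad E_\ell:=\sum_v d_vu_\ell(v)^2=4^\ell\|z_\ell\|^2.$$

If layer $L\ge2$ is retained, then $E_L>(4\tau)^{L-1}E_1$.

(i) Let $F_\ell=\sum_{i=0}^{\ell-1}P^i(u_1^2)$, with squares taken entrywise. We claim that $u_\ell^2\le F_\ell$ for $\ell\ge1$. This is clear for $\ell=1$. Since $u_\ell\ge0$, Jensen's inequality gives the induction step:

$$u_{\ell+1}^2\le\max\{u_\ell^2,(Pu_\ell)^2\}\le\max\{F_\ell,PF_\ell\}\le F_{\ell+1}.$$

The matrix $P$ preserves degree-weighted sums. Hence $E_L\le LE_1$, which proves (i).

(ii) Let $0\le u\le U$ and $y=u-Pu$, and let $v,v'$ be adjacent. Replacing $u$ by $U-u$ if necessary, assume $y(v)\ge0$. Then

$$\begin{aligned}|y(v)|-|y(v')|&\le y(v)+P_{vv'}y(v')\\&\le u(v)-P_{vv'}u(v')+P_{vv'}\big(u(v')-P_{v'v}u(v)\big)\le(1-\alpha)U.\end{aligned}$$

Adjacent values of $|y|$ therefore differ by at most $(1-\alpha)U$. It follows that $\|u_{\ell+2}\|_\infty\le(1-\alpha)\|u_\ell\|_\infty$ for $\ell\ge1$. If layer $2i+1\ge3$ is retained at $\tau=1/4$, then

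$$\|u_1\|_\infty^2\min_v d_v\le E_1<E_{2i+1}\le e^{-2\alpha i}\|u_1\|_\infty^2\sum_vd_v.$$

Taking logarithms proves (ii). ∎

### 7.3 Proof of Lemma 1

We regard $n$-periodic sequences as column vectors.

**Balancing the drives.** For a driven vertex $v$, let $b_v$ be the average signal of its group. Define

$$\omega=\sum_{v\text{ driven}} m_ve_v\big(b_v-a_v,\ b_va_v^\top-a_vb_v^\top\big).$$

This is a pair consisting of a vector and an antisymmetric matrix. We first add isolated driven vertices, each forming its own group, to make $\omega=0$.

Take a rational $b\in(1,1+\delta)^n$ and $s\in\{\pm1\}^n$, and put $g_t=s_tb_{t+1}$. An isolated vertex with $e=1+\delta$ and the positive drive $a=b-g/(1+\delta)$ has $b$ as an orbit. Its contribution to $\omega$ per unit mass is

$$(g,\ gb^\top-bg^\top).$$

These contributions span the space of all pairs. Indeed, a linear functional takes on them the form $g^\top(y+Yb)$, with $Y$ antisymmetric. If this vanishes for all $s$ and $b$, then $y+Yb=0$ throughout an open box, so $y=0$ and $Y=0$. Replacing $s$ by $-s$ negates a contribution. Finitely many such vertices with positive rational masses therefore give $\omega=0$.

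Next, two vertices with parameters $(b,s)$ and $(b,-s)$ and equal masses leave $\omega$ unchanged. Choose $b$ constant except for a larger value at one time. The energy of the pair is then a constant plus any desired positive rational multiple of the indicator of that time. Using such pairs, we make the total energy of the added vertices equal to $\varphi_t+\mathrm{const}$.

**The clock.** On $\Sigma=\{\pm1\}^{\mathbb Z_n}$, define $(\partial\sigma)_t=-\sigma_t\sigma_{t+1}$. Identify $-1,+1$ with $0,1\in\mathbb F_2$. Then $\partial$ is the identity plus the cyclic shift. Its kernel is one-dimensional, and $\partial^n=0$ because $n$ is a power of two. Hence $\partial$ is a single nilpotent Jordan block.

Let the *height* of $\sigma$ be the least $j$ with $\partial^j\sigma=-\mathbf1$. The only elements of heights $0$ and $1$ are $-\mathbf 1$ and $\mathbf 1$, respectively. An element of height $1\le j<n$ has two opposite preimages, both of height $j+1$. An element of height $n$ has none.

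For a rational $\varepsilon>0$, set

$$\mu_{n+1}=0,\qquad\mu_j=(2\mu_{j+1}+1)/\varepsilon\quad(0\le j\le n).$$

Give each $\sigma$ of height $j$ the mass $\mu_j$. If $j\ge1$, join it to $\partial\sigma$ with conductance $\mu_j$. Finally, add $2^{-n}$ to the conductance of every pair. At every height $j$, including $j=0$,

$$\sum_{\sigma'}c_{\sigma\sigma'}(\sigma-\sigma')=\mu_j(\sigma-\partial\sigma)+(2\mu_{j+1}+1)\sigma=\mu_j\big((1+\varepsilon)\sigma-\partial\sigma\big).$$

For a rational $A>0$, put $f_\sigma(t)=A(1+\varepsilon+\sigma_t)$. The last identity says that the Laplacian of $f(t)$ at $\sigma$ is $\sigma_tf_\sigma(t+1)$. Thus $f$ is a positive periodic orbit.

The clock has rates at most $1+\varepsilon$. Its energy is constant, since height is invariant under the shift. Its signal at $\sigma=\mathbf1$ is constant, as required in (iii).

**Connecting the clock.** Choose $A$ large and then $\varepsilon<\delta$ small, so that all drives lie in $[A\varepsilon,2A]^n$. Each drive is then a convex combination

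$$a_v=\sum_\sigma\pi_v(\sigma)f_\sigma,$$

with rational weights depending only on $a_v$. Replace the drive of $v$ by edges to the vertices $\sigma$, with conductances $m_ve_v\pi_v(\sigma)$. Equation (3) at $v$ and the rate of $v$ are unchanged.

Because the family is balanced, these edges add to the mass-weighted Laplacian at $\sigma$ the same sequence for every orbit, namely

$$F_\sigma=\sum_vm_ve_v\pi_v(\sigma)(f_\sigma-b_v).$$

The condition $\omega=0$ gives $\sum_\sigma F_\sigma=0$ and shows that $\sum_\sigma F_\sigma f_\sigma^\top$ is symmetric. Hence $Q=2^{-n}\sum_\sigma F_\sigma\sigma^\top$ is symmetric, and so is

$$\chi(\sigma,\sigma')=2^{-n}\big(F_\sigma^\top\sigma'+F_{\sigma'}^\top\sigma-\sigma^\top Q\sigma'\big).$$

Using $\sum\sigma'=0$ and $\sum\sigma'\sigma'^\top=2^nI$, we obtain

$$\sum_{\sigma'}\chi(\sigma,\sigma')=0,\qquad\sum_{\sigma'}\chi(\sigma,\sigma')\sigma'=F_\sigma.$$

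Consequently,

$$\sum_{\sigma'}\frac{\chi(\sigma,\sigma')}A\,(f_\sigma-f_{\sigma'})=-F_\sigma.$$

Multiply the clock's masses and internal conductances by a large integer, and then add $\chi/A$ to those conductances. The multiplication leaves the clock's own Laplacian unchanged, and the addition cancels the feedback. For a large enough multiplier, all internal conductances are positive and all clock rates are at most $1+\delta$. The resulting network satisfies (i)–(iii). ∎

### 7.4 Proof of Lemma 2

**The network.** The vertices are pairs $(i,\eta)$, with $0\le i\le k$ and $\eta\in\{\pm1\}^R$. The classes $i\ge1$ are the registers, and class $0$ is auxiliary. We call the indices $r\le R$ *channels*, and take one channel for each matrix used below.

Register vertices have mass $2^{-R}$ and $e_i=1/32$. Vertices of class $0$ have mass $2^{-R}/4$ and $e_0=0$. Set

$$G_{01}=\tfrac14,\qquad G_{10}=\tfrac1{16},\qquad G_{ij}=\nu\quad(i,j\ge1,\ i\ne j).$$

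The other off-diagonal entries are zero. Choose $G_{ii}$ so that $e_i+\sum_jG_{ij}=1$. Then $G_{00}=3/4$, and $G_{ii}\ge7/8$ for $i\ge1$.

For each channel, choose a symmetric rational matrix $\rho^r$ with entries in $[-1,1]$. Define conductances by

$$\frac{c_{(i,\eta),(j,\eta')}}{m_{(i,\eta)}}=G_{ij}\prod_{r=1}^R\frac{1+\rho^r_{ij}\eta_r\eta'_r}2.$$

They are symmetric and nonnegative. All rates are at most $1$, and every component contains a driven vertex.

For a signal $z(i,\eta)=p_i+\sum_r\eta_rq_i^r$, the expression inside the modulus in (3) equals

$$\bar p_i-e_ia_{(i,\eta)}+\sum_r\eta_r(B^rq^r)_i,\qquad \bar p=(I-G)p,\quad B^r_{ij}=\delta_{ij}-G_{ij}\rho^r_{ij}.\tag{5}$$

The available matrices $B^r$ include every $1\oplus B$ in which $B$ is rational and symmetric, with diagonal entries in $[1/2,3/2]$ and other entries in $[-\nu,\nu]$. Call such a $B$ *basic*. They also include

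$$B_{\rm in}=\frac1{16}\begin{pmatrix}4&-4\\-1&2\end{pmatrix}\oplus I,\qquad B_{\rm out}=\frac1{16}\begin{pmatrix}4&4\\1&16\end{pmatrix}\oplus I,$$

whose first blocks act on classes $0$ and $1$. We set $B^1=I$.

**Holding and moving.** At every time, each class will carry a signal $p_i+\eta_rq_i$ on a single channel. We call $p_i$ its *level* and $q_i$ its *content*. The sum in (5) will also have at most one nonzero term, say $\eta_r\tilde q_i$.

Suppose that $i\ge1$ and that $\bar p_i$ does not depend on the run. A positive drive can make $\bar p_i-e_ia_{(i,\eta)}$ equal to any rational function $\psi(\eta)<\bar p_i$. For a fixed $p'\ge|\tilde q_i|$, this gives two operations.

| Operation | $\psi(\eta)$ | New signal | Condition |
|---|---|---|---|
| Hold at level $p'$ | $-p'$ | $p'-\eta_r\tilde q_i$ | $-p'<\bar p_i$ |
| Move to channel $r'$ at level $p'$ | $\pm p'\eta_r\eta_{r'}$ | $p'\pm\eta_{r'}\tilde q_i$ | $p'<\bar p_i$ |

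Moves use the plus sign unless stated otherwise, and $r'=r$ is allowed. When all registers have the same level $p$,

$$\bar p_0=\frac{p_0-p}4,\qquad\bar p_1=\frac p{32}+\frac{p-p_0}{16},\qquad\bar p_i=\frac p{32}\quad(i\ge2).\tag{6}$$

If also $p_0\le p$, the condition for a hold is automatic, and the condition for a move follows from $p'<p/32$.

The network is *at rest* if all registers are on channel $1$ at a common level $p$, class $0$ has content zero, and $(p_0,p)$ does not depend on the run. The contents arising below are uniformly bounded, independently of the levels that remain to be chosen. Let the integer $C$ be a bound for them.

At rest, we can *reset* $(p_0,p)$ to any rational pair $(p_0^*,p^*)$ with entries at least $C$. To do so, hold all registers at level $4p_0^*+|p_0-p|/4$, and then at level $p^*$. By (6), both holds are allowed and class $0$ ends at level $p_0^*$. The contents are negated twice, so they are unchanged.

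**Linear instructions.** Let $B$ be basic. Reset to $(64^2C,64^2C)$. Move all registers, at level $64C$, to a channel with matrix $1\oplus B$. Class $0$ now has level zero. Move back to channel $1$ at level $C$, with any choice of signs. These four steps implement $q\mapsto\operatorname{diag}(\pm1)Bq$ and end at rest.

Products of these maps give all invertible rational diagonal matrices. On any two coordinates they also give

$$\begin{pmatrix}1&-\nu\\-\nu&1\end{pmatrix}\begin{pmatrix}1&\nu\\\nu&1/2\end{pmatrix}=\begin{pmatrix}1-\nu^2&\nu/2\\0&1/2-\nu^2\end{pmatrix}.$$

Multiplying on both sides by diagonal matrices gives every rational elementary shear. Thus every linear instruction is available.

**The gate.** We may rescale registers before and after the gate. It therefore suffices to start from

$$q_1=32x,\quad |x|=1+y,\quad|y|\le\nu,\quad q_2=s=\pm1,\quad|q_i|\le1\ \ (i\ge2),$$

and replace $q_1$ by a fixed nonzero multiple of $sy$.

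Use channels $r_1,r_2,r_3$ with matrices $B_{\rm in}$, $I+\nu(E_{12}+E_{21})$ and $B_{\rm out}$, respectively, where $E_{ij}$ are matrix units. Reset to $(p-15360,p)$ with $p$ large, and move all registers to $r_1$ at level $4096$. Class $0$ then has level $3840$. Now perform five steps. The pairs shown are the signals of classes $0$ and $1$ after each step.

1. We have $\bar p_0=-64$ and $(\tilde q_0,\tilde q_1)=(-8x,4x)$. Move register $1$ to $r_1$ and the other registers to $r_2$, all at level $64$. This gives
$$\big(64+8x\eta_{r_1},\ \ 64+4x\eta_{r_1}\big).$$

2. Now $\bar p_0=0$. Channel $r_1$ contributes $(x,0)$ to the first two classes, and channel $r_2$ contributes $(0,\nu s)$. Move all registers from $r_2$ to $r_3$ at level $1$. This gives
$$\big(1+y,\ \ 1+\nu s\eta_{r_3}\big).$$

3. Give register $1$ the constant drive $1$. Hold the other registers at level $1$; for them, $\bar p_i=1/32$ does not depend on $y$. In the first two classes, (5) equals $(y+\nu s\eta_{r_3})/4$ and $-y/16+\nu s\eta_{r_3}$. Since $|y|\le\nu$, the modulus gives
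$$\Big(\frac\nu4+\frac{sy}4\eta_{r_3},\ \ \nu-\frac{sy}{16}\eta_{r_3}\Big).$$

4. All levels are again independent of the run, and are at most $1$. We have $\bar p_0=-3\nu/16$ and $(\tilde q_0,\tilde q_1)=\frac{3sy}{64}(1,-1)$. Hold all registers at level $64$. This gives
$$\Big(\frac{3\nu}{16}-\frac{3sy}{64}\eta_{r_3},\ \ 64+\frac{3sy}{64}\eta_{r_3}\Big).$$

5. Now $(\tilde q_0,\tilde q_1)=(0,\frac{45}{1024}sy)$. Move all registers to channel $1$ at level $1$.

The network is at rest with $q_1=\frac{45}{1024}sy$. The other contents were negated in steps 3 and 4 only, so they are unchanged.

**Closing the period.** Start each pass at rest with levels $(C,C)$. After the last instruction, apply the linear instruction $(-1)^jI$ in four steps, make $j$ holds at sufficiently large levels, and reset to $(C,C)$. Choose $j$ so that the total number $n$ of steps is a power of two.

The drives are then positive, $n$-periodic and independent of the run. They are also invariant under $\eta\mapsto-\eta$. The average signal of the pair $(i,\eta),(i,-\eta)$ is $p_i$, which for $i\ge1$ never depends on the run. Hence the family is balanced.

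The energy is

$$\tfrac14(p_0^2+q_0^2)+\sum_{i\ge1}(p_i^2+q_i^2).$$

The first instruction is basic, and it halves $q_k$ between times $3$ and $4$ of each period. This proves (4). ∎

### 7.5 Proof of Lemma 3

Represent symbols by bits $\pm1$ and states by strings of bits. Let the machine keep running after it halts, without leaving its halting state.

We use registers for the constant $1$, the state, the scanned symbol, the two half-tapes and the flag $q_k$. There are also scratch registers, which are zero between passes. The total number $k$ depends only on the machine. The constant register makes invertible rational affine maps of the other registers available. Permutations let the gate act on any two registers.

Put $\gamma=\nu/3$. Encode a half-tape $b_1b_2\cdots$ by

$$x=\sum_{j\ge1}\gamma^{j-1}b_1\cdots b_j=b_1(1+\gamma x'),$$

where $x'$ encodes $b_2b_3\cdots$. Then $|x|\le2$. The half-tape is eventually blank, so $x$ is rational, and its initial value is computable in polynomial time.

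The following operations use only legal gates and bounded values.

- *Multiply $x\in[-4,4]$ by a bit $s$.* Form $1+\nu x/4$, apply the gate with $s$, and rescale.
- *Erase a bit $b$.* The gate with the constant $1$ returns $|b|-1=0$.
- *Push $b$ onto $x'$.* Form $1+\gamma x'$, multiply it by $b$, and erase $b$.
- *Pop.* Map $(x,0)$ to $(x,x+\gamma)$, and apply the gate with $1$ to both registers. The result is $(\gamma x',\gamma x'+\gamma b_1)$, whose entries have magnitude at most $\nu$. A linear instruction gives $(x',b_1)$.
- *Swap the half-tapes if $s=-1$.* Pass to their sum and difference, multiply the difference by $s$, and pass back.
- *Add a rational-valued function of the bits to a register.* Expand the function as a polynomial. Form each monomial in a scratch register, add the required multiple of it to the target, and erase it.

A pass first halves and doubles the flag. It then computes the new state, the symbol to write and the direction into scratch registers, and updates the flag. Next it erases the old state and the scanned bit. It swaps the half-tapes according to the direction, pushes the written symbol onto the first, pops the new scanned symbol from the second, and swaps back. Finally, it erases the direction and permutes the registers into their original positions. This simulates one step of the machine. ∎

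### 7.6 Proof of Theorem 2

**An energy drop that detects halting.** Choose a rational $\delta>0$ with $2\sqrt\tau(1+\delta)<1$. Apply Lemmas 3, 2 and 1, taking $\varphi$ to be a large multiple of the indicator of $t\equiv3\pmod n$. We obtain an undriven network and, for each input $w$, an orbit $u_t$.

Write $E_t=\|u_t\|_m^2$. Let $t_w=n\theta+3$ if the machine halts after exactly $\theta$ steps, and let $t_w=\infty$ otherwise. The orbits in Lemma 2 are uniformly bounded, so a large $\varphi$ makes the drops at times $t\equiv3$ exceed all other drops. By (4), there are constants $\Gamma,C_1>0$, independent of $w$, such that $E_t\le C_1$ and

$$E_t-E_{t+1}\le\Gamma\quad(t<t_w),\qquad E_{t_w}-E_{t_w+1}=\Gamma+\tfrac34\quad(t_w<\infty).\tag{7}$$

**Setting the energy ratio.** Choose a rational $\kappa>2\sqrt\tau$, and put $\vartheta=1-4\tau/\kappa^2$. We take $\kappa$ close enough to $2\sqrt\tau$ that $\kappa(1+\delta)<1$ and $\vartheta C_1<1/4$. Choose a rational $H$ with $\Gamma+1/8<\vartheta H<\Gamma+1/4$. Then

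$$\Gamma+\tfrac18<\vartheta(H+E_t)<\Gamma+\tfrac12.\tag{8}$$

On the network, let $P=I-\kappa\Delta$. This is a reversible stochastic matrix with positive diagonal.

Add two vertices with masses proportional to $(1+\kappa,1-\kappa)$, on which $P$ acts by mass-weighted averaging. Give them a signal $y$ proportional to $(1-\kappa,1+\kappa)$. The weighted mean of this last vector is $1-\kappa^2$. Hence the weighted mean $\bar y$ of $y$ satisfies

$$|y-\bar y|=\kappa y.\tag{9}$$

Scale $y$ so that its first entry equals the constant signal in Lemma 1(iii). Scale the two masses so that $y$ has energy $H$.

Join the two vertices that carry this common value by an edge, subtracting its Laplacian from $P$. For a small positive rational conductance, $P$ remains stochastic and reversible, and it becomes irreducible. The edge has no effect on any signal $(u_t,y)$, because the values at its endpoints agree.

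With $T=(I+P)/2$ and the mass-weighted norm, the scattering vectors along the path $(1,1,\dots)$ are therefore

$$z_t=(\kappa/2)^t(u_t,y).$$

They satisfy

$$\frac{\|z_{t+1}\|_m^2}{\|z_t\|_m^2}-\tau=\frac{\kappa^2}4\cdot\frac{\vartheta(H+E_t)-(E_t-E_{t+1})}{H+E_t}.\tag{10}$$

By (7) and (8), the last numerator exceeds $1/8$ for $t<t_w$ and is below $-1/4$ at $t=t_w$. The path thus has length exactly $t_w$, with a uniform margin.

**Removing side branches.** For $j\ge2$, the filter $h_j$ annihilates constants and has norm at most $1/4$. By (9),

$$\frac{\|h_jz_t\|_m^2}{\|z_t\|_m^2}\le\frac{\kappa^2H+\|u_t-\bar y\mathbf1\|_m^2}{16H}.$$

As $\kappa\downarrow2\sqrt\tau$, we have $H\to\infty$, while $\|u_t-\bar y\mathbf 1\|_m$ remains uniformly bounded. The right side tends uniformly to $\tau/4$. For $\kappa$ close enough to $2\sqrt\tau$, every side branch therefore has ratio at most $\tau/2$ and is pruned.

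**Passing to a regular graph.** Choose an integer $d$ for which all $dP_{vv'}$ are integers. Replace each vertex $v$ by a set of $N_v$ vertices, where the $N_v$ are proportional to the masses and divisible by $(d+1)!$.

Partition the set for $v$ into cliques of size $dP_{vv}+1$. If $v\ne v'$ and $P_{vv'}>0$, cover the two corresponding sets by disjoint complete bipartite graphs, with parts of sizes $dP_{v'v}$ and $dP_{vv'}$, respectively. This is possible because $N_vP_{vv'}=N_{v'}P_{v'v}$. The resulting graph is simple and $d$-regular.

Keep one connected component. By irreducibility and edge counting, it meets the sets in sizes that are again proportional to the masses. On signals constant on each set, its normalized adjacency matrix acts as $P$, and the Euclidean norm is a fixed multiple of $\|\cdot\|_m$. All energy ratios are therefore preserved.

Finally, lift $(u_0,y)$ to this graph and clear denominators to obtain $x_w$. By Lemmas 2 and 3, this takes polynomial time. ∎

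### 7.7 Proof of Corollary 1

Apply Theorem 2 to a universal machine with polynomial slowdown. A decision procedure as in (i), or a bound as in (ii), would decide whether this machine halts. Deciding whether it halts within a number of steps given in binary is EXPTIME-complete, which gives (iii). ∎

### 7.8 Proof of Theorem 3

Take the network satisfying (7) for a universal machine, with $\delta=1$. Apply the last construction of Section 7.6 to $I-\Delta/2$. This gives a connected graph on $N$ vertices. A multiple $K$ of its Laplacian acts as $\Delta$ on lifted signals. We normalize the Euclidean norm by a constant factor so that their energies are still $E_t$.

We claim that for all small $\kappa>0$ there is a weighted graph Laplacian $S_\kappa$ with $\widehat h_1(S_\kappa)=\kappa K$. We take $S_\kappa=g(\kappa K)$, where $g(0)=0$ and $\widehat h_1(g(s))=s$ for small $s>0$.

In case (a), the component of $\{\widehat h_1>0\}$ containing $\lambda_*$ has an endpoint $\lambda_0\in(0,\infty)$. By the intermediate value theorem, we can choose $g(s)\to\lambda_0$ as $s\downarrow0$. Then

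$$S_\kappa\to\lambda_0(I-\mathbf1\mathbf1^\top/N).$$

In case (b), we can choose $g(s)\sim(s/c)^{1/\beta}$. Then

$$(c/\kappa)^{1/\beta}S_\kappa\to K^{1/\beta}=c_\beta\int_0^\infty(I-e^{-tK})\,t^{-1-1/\beta}\,dt,\qquad c_\beta>0.$$

Both limits have strictly negative off-diagonal entries, the second because $e^{-tK}$ is entrywise positive. Since $S_\kappa$ is symmetric and annihilates constants, it is a graph Laplacian for all small $\kappa$. This proves the claim.

Let $\tau$ be small. Choose a rational $\rho\in(0,1)$ so that $\kappa=\rho\,\widehat h_1(\lambda_*)$ is slightly larger than $\sqrt\tau$. Add a disjoint weighted complete graph whose nonzero Laplacian eigenvalues equal $\lambda_*$. On it, let $y$ take values proportional to $1-\rho$ and $1+\rho$ on fractions $(1+\rho)/2$ and $(1-\rho)/2$ of the vertices, respectively. As in (9),

$$|h_jy|=\rho\,|\widehat h_j(\lambda_*)|\,y.$$

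Put $\vartheta=1-\tau/\kappa^2$, and scale $y$ by a rational number so that its energy $H$ satisfies (8). The vectors along $(1,1,\dots)$ are $\kappa^t(u_t,y)$. Equation (10) holds with $\kappa^2$ in place of $\kappa^2/4$, so this path has length $t_w$.

As $\kappa\downarrow\sqrt\tau$, we have $H\to\infty$, and the filters on the first component remain bounded. The ratio of side branch $j$ therefore tends uniformly to

$$\tau\,\widehat h_j(\lambda_*)^2/\widehat h_1(\lambda_*)^2<\tau.$$

For $\kappa$ close enough to $\sqrt\tau$, all side branches are pruned. Clearing denominators in $(u_0,y)$ gives an integer signal on which pruning stops exactly when the machine halts. ∎
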